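# Topological and Linear Classifications of Infinite-Dimensional Controlled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the topological and the linear classification of linear controlled systems on Hilbert spaces, with distributed or boundary control. For exactly controllable systems with finitely many inputs, the two classifications coincide. More generally, suppose that the reachable set stops growing in finite time, as it does for null controllable systems. Then topologically equivalent systems with finitely many inputs have linearly equivalent reachable parts. This remains true for infinitely many inputs if the equivalence and its inverse are given by feedback laws that are affine in the control and uniformly continuous near the origin. An example shows that exact controllability cannot be replaced by approximate controllability.

## 1 Introduction

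We consider the system
$$\dot x(t)=Ax(t)+Bu(t),\tag{1.1}$$
whose state $x(t)$ and control $u(t)$ belong to real separable Hilbert spaces $X$ and $U$. Here $A$ generates a strongly continuous semigroup, and $B:U\to X_{-1}$ is an admissible control operator [22]. Thus
$$\Phi_\tau u=\int_0^\tau e^{(\tau-t)A}Bu(t)\,dt$$
defines a bounded operator from $L^2(0,\tau;U)$ to $X$. This setting allows boundary control and delays. We assume throughout that $B$ is injective, so that no control is ineffective. The *number of inputs* is $\dim U$.

A *trajectory* is a mild solution $x$ with a locally square integrable control. The control is determined by $x$, and we denote it by $u_x$. The trajectories on $[0,\tau]$ form a Hilbert space $\mathcal T(\tau)$ with norm $(\|x(0)\|^2+\|u_x\|_{L^2}^2)^{1/2}$.

Let $\Sigma_1=(A_1,B_1)$ and $\Sigma_2=(A_2,B_2)$ be two such systems. Objects attached to $\Sigma_i$ carry the index $i$.

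**Definition 1.1.** 1) The systems are *topologically equivalent* if there is a homeomorphism $H:X_1\to X_2$ such that $x\mapsto H\circ x$ is a homeomorphism of $\mathcal T_1(\tau)$ onto $\mathcal T_2(\tau)$ for every $\tau>0$.

2) They are *linearly equivalent* if $H$ can be chosen linear.

**Remark 1.1.** In finite dimensions, linear equivalence is the feedback equivalence of Brunovsky [5]. In general, it makes the new control a bounded, causal, linear function of the initial state and the old control. Boundary feedback is allowed, and we do not require the form $Kx+Qu$ with $K$ bounded on $X_1$.

**Remark 1.2.** The constant $H(0)$ is a trajectory of $\Sigma_2$. Subtracting it, we always assume that $H(0)=0$.

**Remark 1.3.** An equivalence need not be differentiable. For the system $z_t+z_r=0$, $z(t,0)=u(t)$ in $L^2(0,1)$, one may take $H(z)=\phi\circ z$. Here $\phi$ is any homeomorphism of $\mathbb R$ such that $\phi$ and $\phi^{-1}$ grow at most linearly.

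Li [17] formulates equivalence in terms of the following pointwise transformations.

**Definition 1.2.** A *feedback transformation* is a homeomorphism $(H(x),G(x,u))$ of $X_1\times U_1$ onto $X_2\times U_2$, with inverse $(H^{-1}(y),W(y,v))$, such that both maps carry state-control pairs of solutions with continuous controls to such pairs. It is *affine* if all the maps $G(x,\cdot)$ and $W(y,\cdot)$ are affine.

As in Remark 1.2, we normalize so that $(0,0)$ is mapped to $(0,0)$. The next statement, proved in Appendix A, shows that Definition 1.1 includes Li's notion whenever the control operators are bounded.

**Proposition 1.1.** *If $(H,G)$ is an affine feedback transformation, then $H$ is a topological equivalence. If $B_i:U_i\to X_i$ are bounded for $i=1,2$, then every feedback transformation is affine.*

Put $R(\tau)=\operatorname{Ran}\Phi_\tau$. These spaces increase with $\tau$. The system is *exactly controllable* if $R(T)=X$ for some $T$, and *null controllable* if $e^{TA}X\subset R(T)$ for some $T$.

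**Definition 1.3.** The system has *finite reachability time* $T$ if $R(\tau)=R(T)$ for all $\tau\ge T$. Its restriction to $R=R(T)$, normed by $\|\xi\|_R=\min\{\|u\|_{L^2}:\Phi_Tu=\xi\}$, is its *reachable part*.

Finite-dimensional systems have this property. So do null controllable systems, and in particular exactly controllable ones, because $R(\tau)=e^{TA}R(\tau-T)+R(T)$.

In finite dimensions, Willems [25] and Li [17] proved that topologically equivalent controllable systems are linearly equivalent. Together with the theorem of Kuiper [13] and Ladis [14] on linear flows, this classifies all finite-dimensional systems. There are extensions to time-varying systems [18], to observed systems [19] and to the linearization of nonlinear systems [1], all with finite-dimensional state. In infinite dimensions, linear feedback transformations have been studied at length, for instance by Russell [20], Sun [21], and Hayat and Loko [10]. We know of no earlier topological classification in that setting. The finite-dimensional proofs recover the Brunovsky indices as dimensions of certain sets. In Hilbert space there is no such list of integers: the classes vary continuously (Examples 4.1 and 4.2).

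Our results are the following.

- Topologically equivalent systems with finitely many inputs and finite reachability time have linearly equivalent reachable parts. In particular, exactly controllable systems with finitely many inputs are topologically equivalent if and only if they are linearly equivalent (Theorem 4.1). No assumption is made on the spectrum or on the regularity of $H$.
- For infinitely many inputs, the same conclusion holds for affine feedback transformations with $G$ and $W$ uniformly continuous near the origin (Theorem 4.2). This applies to heat equations with interior control [15], and to wave equations under the geometric control condition [2], in any space dimension.
- For finitely many inputs and finite reachability time, we obtain the whole classification when the reachable space is closed and the quotient dynamics is a group (Theorem 4.3). This contains the theorem of Willems and Li.
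- There are two topologically equivalent systems with two inputs, finite reachability time and dense reachable spaces that are not linearly equivalent (Example 4.3). Thus the passage to reachable parts cannot be avoided.

The linear equivalence is obtained by averaging difference quotients of $H$ over small periodic trajectories. Averaging a nonlinearity is the idea behind statistical linearization [4], and it is also used for uniform homeomorphisms of Banach spaces [3]. Here there are two obstacles. A map that is only continuous may have unbounded averages, and an average of invertible maps may be singular. We handle the first by a dimension-free mean value theorem. For finitely many inputs, we handle the second by a degree argument on the equilibria, followed by Liouville's theorem.

Section 2 collects basic facts, and Section 3 treats linear equivalence. Section 4 contains the main theorems and the examples. The mean value theorem is proved in Section 5.

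## 2 Some preliminaries

### 2.1 The reachable part

The first lemma is known for null controllable systems [6].

**Lemma 2.1.** *The reachable part of a system with finite reachability time is an exactly controllable system. Its trajectories are those of (1.1) that start in $R$, with the same controls.*

*Proof.* The space $R$ is a Hilbert space continuously embedded in $X$. By the closed graph theorem, each $\Phi_\tau$ is bounded with values in $R$. Let $\xi=\Phi_Tu$, and extend $u$ by zero. Then
$$e^{tA}\xi=\Phi_{T+1}\big(u(\cdot+t-1)\big),\qquad 0\le t\le1.$$
Hence the semigroup restricts to a strongly continuous semigroup on $R$. By the representation theorem of [23], bounded input maps that satisfy the concatenation identity for a semigroup come from a unique admissible control operator. We apply it in $R$. The resulting operator is injective, since $\Phi_\tau$ cannot annihilate a nonzero constant control for every $\tau$. ∎

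**Lemma 2.2.** *Let $H$ be a topological equivalence, and let $\Sigma_1$ have finite reachability time $T$. Then so does $\Sigma_2$, and $H$ restricts to a topological equivalence of the reachable parts. If $\Sigma_1$ is exactly controllable, so is $\Sigma_2$.*

*Proof.* Since $H(0)=0$, we have $H\circ\Phi_{1,\tau}=\Phi_{2,\tau}\circ\mathcal G_\tau$, where $\mathcal G_\tau$ is a homeomorphism between the control spaces $L^2(0,\tau;U_i)$. Thus $H(R_1(\tau))=R_2(\tau)$. The map $\Phi_{1,T}$ has a bounded right inverse on $R_1$, so $H:R_1\to R_2$ is continuous. The control of $H\circ x$ is continuous in $(x(0),u_x)\in X_1\times L^2$, hence also on $R_1\times L^2$. The same applies to $H^{-1}$. ∎

### 2.2 Equilibria

Let $\mathcal E\subset X$ be the space of constant trajectories.

**Lemma 2.3.** *If the system is exactly controllable and $\dim U=m<\infty$, then $\dim\mathcal E=m$.*

*Proof.* Give $\{(\xi,u):A\xi+Bu\in X\}$ the graph norm. For real $s$, define on it the bounded operator $P(s)(\xi,u)=s\xi-A\xi-Bu$ with values in $X$.

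Given $\eta\in X$, take a trajectory $x$ from $\eta$ that vanishes for $t\ge T$. Its Laplace transform satisfies $P(s)(\hat x(s),\hat u_x(s))=\eta$. Thus every $P(s)$ is onto. By the stability of the semi-Fredholm index [12], $\dim\ker P(s)$ is constant. For large $s$, the kernel consists of the pairs $((s-A)^{-1}Bu,u)$ and has dimension $m$. For $s=0$, it is isomorphic to $\mathcal E$, since $B$ is injective. ∎

### 2.3 Periodic trajectories

Assume exact controllability in time $T$, and put $\ell=T+1$. Let $\mathcal P$ be the space of $\ell$-periodic trajectories on $\mathbb R$, with
$$\|x\|_{\mathcal P}^2=\int_0^\ell\big(\|x(t)\|^2+\|u_x(t)\|^2\big)\,dt.$$
Averaging the estimate $\|x(t)\|\le C(\|x(s)\|+\|u_x\|_{L^2(0,\ell)})$ over $s\in[t-\ell,t]$ gives
$$\sup_t\|x(t)\|\le C_0\|x\|_{\mathcal P}.\tag{2.1}$$
So $\mathcal P$ is a Hilbert space, and its norm is equivalent to that of $\mathcal T(\ell)$.

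Time translations define a strongly continuous orthogonal action of $\mathbb R/\ell\mathbb Z$ on $\mathcal P$. Its fixed space is $\mathcal E$, and the mean value over a period is a bounded projection $\mu:\mathcal P\to\mathcal E$.

Finally, we may steer $x(1)$ back to $x(0)$ in time $T$. Hence every $x\in\mathcal T(1)$ has an extension $\tilde x\in\mathcal P$ with
$$\|\tilde x\|_{\mathcal P}\le C_1\|x\|_{\mathcal T(1)}.\tag{2.2}$$

## 3 Linear classification

A *morphism* from $\Sigma_1$ to $\Sigma_2$ is a bounded linear map $S:X_1\to X_2$ that takes trajectories to trajectories. By the closed graph theorem, it acts boundedly on the spaces $\mathcal T(\tau)$. A linear equivalence is therefore a morphism whose inverse is a morphism.

For a trajectory $x$ with $x(0)=0$ and control $u$, let $L_Su$ be the control of $Sx$. The operator $L_S$ is causal and commutes with delays, and
$$S\Phi_{1,\tau}=\Phi_{2,\tau}L_S,\qquad L_{S'S}=L_{S'}L_S.\tag{3.1}$$
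For some $\omega\geq0$ and all integers $n\ge0$,
$$\|L_Su\|_{L^2(n,n+1)}\le C\big(\|x(n)\|+\|u\|_{L^2(n,n+1)}\big)\le C'\sum_{k\le n}e^{\omega(n-k)}\|u\|_{L^2(k,k+1)}.$$
So $L_S$ is bounded on $e^{\gamma t}L^2(0,\infty)$ for $\gamma>\omega$. Bounded operators on this space that commute with delays are exactly the multiplications of the Laplace transform by bounded holomorphic functions on $\operatorname{Re}s>\gamma$ [24]. We write $\widehat{L_Su}=g_S\hat u$, complexifying the spaces where necessary.

Let $\mathcal N(\tau)=\ker\Phi_\tau$, with its elements extended by zero for $t>\tau$. Let $\widehat{\mathcal N}(\tau)$ be the space of their Laplace transforms. A control lies in $\mathcal N(\tau)$ exactly when its trajectory from $0$ vanishes for $t\ge\tau$. Hence $L_S$ maps $\mathcal N_1(\tau)$ boundedly into $\mathcal N_2(\tau)$.

**Theorem 3.1.** *Two exactly controllable systems are linearly equivalent if and only if there is an operator function $g$, real on the real axis, such that $g$ and $g^{-1}$ are bounded and holomorphic on a right half-plane and*
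$$g\,\widehat{\mathcal N}_1(\tau)=\widehat{\mathcal N}_2(\tau)\quad\text{for all }\tau>0.$$

*Proof. Necessity.* Take $g=g_S$.

*Sufficiency.* Let $L$ be the causal operator defined by $g$. For each large $\tau$, the formula $S\Phi_{1,\tau}u=\Phi_{2,\tau}Lu$ defines a bounded operator $S$. Since $L$ commutes with delays, $S$ is independent of $\tau$ and the formula holds for every $\tau>0$. Thus $S$ takes trajectories starting at $0$ to trajectories. By exact controllability, every trajectory is a final piece of one that starts at $0$. So $S$ is a morphism, and $g^{-1}$ yields its inverse. ∎

The following invertibility criteria will be needed in Section 4. Part 1) is a matrix relative of the fact that the only multipliers of a scalar model space are constants; see [8].

**Proposition 3.1.** *Let $E$ be a morphism of an exactly controllable system into itself. Each of the following conditions implies that $E$ is a linear equivalence:*

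1) *$\dim U<\infty$, and $E$ is injective on $\mathcal E$;*

2) *$\|L_E-I\|<1$ on $L^2(0,\tau;U)$ for some $\tau>0$.*

*Proof.* 1) Let $m=\dim U$, and let $e_1,\dots,e_m$ be a basis of $\mathcal E$ (Lemma 2.3). Choose trajectories $y_j$ equal to $0$ for $t\le0$ and to $e_j$ for $t\ge T$. The trajectories $x_j=y_j-y_j(\cdot-1)$ are supported in $[0,T+1]$, and $\hat x_j(0)=e_j$. Let $u_j\in\mathcal N(T+1)$ be their controls, and define the entire functions
$$D_k(s)=\det\big(\widehat{L_E^ku_1}(s),\dots,\widehat{L_E^ku_m}(s)\big),\qquad k\ge0.$$

The vectors $E\hat x_j(s)$ are independent at $s=0$, hence outside a discrete set. For large $\operatorname{Re}s$, they equal $(s-A)^{-1}B\,\widehat{L_Eu_j}(s)$. Therefore $D_1\not\equiv0$.

Put $d=\det g_E$, so that $D_k=d^kD_0$ on a half-plane. Then $D_0\not\equiv0$ and $d\not\equiv0$. Moreover, $d=D_1/D_0$ extends meromorphically to $\mathbb C$, and the identity $D_k=d^kD_0$ persists. If $c$ is the norm of $L_E$ on $\mathcal N(T+1)$, then
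$$|d(s)|^k|D_0(s)|=|D_k(s)|\le C(s)\,c^{mk},$$
where $C(s)$ does not depend on $k$. Letting $k\to\infty$ gives $|d(s)|\le c^m$ wherever $D_0(s)\ne0$. By Liouville's theorem, $d$ is a nonzero constant.

The same bound applies to the morphism $\lambda I-E$ for every real $\lambda$. Hence $p(\lambda)=\det(\lambda-g_E(s))$ is a real polynomial independent of $s$, and $p(0)\neq0$. The Cayley–Hamilton theorem gives $p(L_E)=0$. By (3.1) and exact controllability, $p(E)=0$. Thus $E^{-1}$ is a polynomial in $E$, and so it is a morphism.

2) Put $N=I-E$. On $L^2(0,n\tau;U)$, the operator $L_N$ is block triangular with identical diagonal blocks of norm less than $1$. Its spectral radius is therefore less than $1$, for every $n$. Take $n\tau\ge T$. Then (3.1) shows that $\sum_kN^k$ converges in norm, and its sum is $E^{-1}$. Also $E^{-1}\Phi_t=\Phi_t\sum_kL_N^k$ for every $t$. As in Theorem 3.1, it follows that $E^{-1}$ is a morphism. ∎

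For one input, Theorem 3.1 can be made explicit. We use the following facts from [16]. Let $v\ne0$ be a compactly supported $L^2$ function, and let $b=\max\operatorname{supp}v$. Then $\hat v$ has $O(r)$ zeros in $|s|\le r$, its zeros $\lambda\ne0$ satisfy $\sum|\operatorname{Re}(1/\lambda)|<\infty$, and
$$\limsup_{r\to\infty}r^{-1}\log|\hat v(re^{3\pi i/4})|=b/\sqrt2.\tag{3.2}$$
Also, an entire quotient of functions of exponential type is of exponential type.

Suppose that the system has one input and finite reachability time, and that $A$ has compact resolvent and is self-adjoint or skew-adjoint. Let $Z$ be the set of eigenvalues whose spectral projection does not annihilate $B$. Then
$$\mathcal N(\tau)=\{u\in L^2(0,\tau):\hat u=0\text{ on }Z\}.$$
This space is nonzero for $\tau=T+1$. Hence
$$\Delta(s)=s^{\kappa}\lim_{r\to\infty}\prod_{\lambda\in Z,\ 0<|\lambda|\le r}(1-s/\lambda)$$
is an entire function of exponential type, where $\kappa=1$ if $0\in Z$ and $\kappa=0$ otherwise.

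In the skew-adjoint case, $Z=-Z$ and $|\Delta(-s)|=|\Delta(s)|$. In the self-adjoint case, $\sum|\lambda|^{-1}<\infty$ and all but finitely many $\lambda$ are negative. So in that case $\log|\Delta(s)|=o(|s|)$ on the rays $\arg s=0$ and $\arg s=3\pi/4$.

**Theorem 3.2.** *Let $\Sigma_1,\Sigma_2$ have one input and finite reachability time. Let $A_1,A_2$ have compact resolvent and be both self-adjoint or both skew-adjoint. Then the reachable parts are linearly equivalent if and only if $g_0=\Delta_2/\Delta_1$ and $1/g_0$ are bounded on some right half-plane.*

*Proof. Sufficiency.* Let $0\ne u\in\mathcal N_1(\tau)$. Then $g_0\hat u$ is entire of exponential type, vanishes on $Z_2$, and belongs to the Hardy space $H^2$ of a right half-plane. By the Paley–Wiener theorems, it equals $\hat v$ for some $v$ with compact support in $[0,\infty)$. In both cases $\log|g_0(s)|\le o(|s|)$ on $\arg s=3\pi/4$. So (3.2) gives $\operatorname{supp}v\subset[0,\tau]$, that is, $v\in\mathcal N_2(\tau)$. Exchanging the systems, we see that Theorem 3.1 applies.

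*Necessity.* Take $g$ from Theorem 3.1, and fix a large $\tau$. Being a quotient of two Laplace transforms, $g$ is meromorphic in $\mathbb C$. The common zeros of $\widehat{\mathcal N}_i(\tau)$ are exactly the points of $Z_i$, and they are simple, since any other zero can be divided out in the complexified space. Therefore $g/g_0$ is entire, has no zeros, and is of exponential type. So $g=ce^{as}g_0$ with $a$ real and $c\ne0$, and we must show that $a=0$.

In the self-adjoint case, this follows by letting $s\to+\infty$. In the skew-adjoint case, put
$$k_i(s)=\sup\{|\hat u(s)|:u\in\mathcal N_i(\tau),\ \|u\|\le1\},\qquad s\in\mathbb R\setminus\{0\}.$$
Since $g$ induces an isomorphism of $\mathcal N_1(\tau)$ onto $\mathcal N_2(\tau)$, we have $|g|\asymp k_2/k_1$. The reflection $u\mapsto u(\tau-\cdot)$ preserves both spaces, so $k_i(-s)=e^{\tau s}k_i(s)$. Hence $|g(-s)|\asymp|g(s)|$, which forces $a=0$. ∎

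## 4 Topological classification

We first state the three main results.

**Theorem 4.1.** *Let $\Sigma_1,\Sigma_2$ have finitely many inputs, and let $\Sigma_1$ have finite reachability time. If the systems are topologically equivalent, then their reachable parts are linearly equivalent. In particular, exactly controllable systems with finitely many inputs are topologically equivalent if and only if they are linearly equivalent.*

**Theorem 4.2.** *Let the input spaces be arbitrary, and let $\Sigma_1$ have finite reachability time. Suppose that the systems are related by an affine feedback transformation for which $G$ and $W$ are uniformly continuous near the origin. Then their reachable parts are linearly equivalent. If $\Sigma_1$ is exactly controllable, then the systems themselves are linearly equivalent.*

By Proposition 1.1, the word "affine" may be omitted when $B_1$ and $B_2$ are bounded.

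**Theorem 4.3.** *Let $\Sigma_1,\Sigma_2$ have finitely many inputs and finite reachability time. Suppose that each $R_i$ is closed and that the semigroup induced on $X_i/R_i$ extends to a group. Then the systems are topologically equivalent if and only if their reachable parts are linearly equivalent and the two quotient groups are topologically conjugate.*

The proofs rest on the following mean value theorem, proved in Section 5.

**Proposition 4.1.** *Let $P,Y$ be real Hilbert spaces, let $O=\{w\in P:\|w\|<\delta\}$, and let $f:O\to Y$ be continuous with $\|f\|\le M$. For $h\in P$, let $\Gamma(h)$ be the closed convex hull of the quotients*
$$\frac{f(w+th)-f(w)}{t},\qquad t>0,\quad w,\ w+th\in O.$$
*Then there is a linear operator $\Lambda:P\to Y$ such that*
$$\|\Lambda\|\le\pi M/\delta,\qquad \Lambda h\in\Gamma(h)\quad\text{for all }h\in P.$$
*If $f$ commutes with strongly continuous orthogonal actions of the circle on $P$ and $Y$, then $\Lambda$ can be chosen to commute with them.*

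**Lemma 4.1.** *Let $\Sigma_1,\Sigma_2$ be exactly controllable in time $T$. Let $\Lambda:\mathcal P_1\to\mathcal P_2$ be a bounded linear operator that commutes with translations. Suppose that $h(0)=0$ implies $(\Lambda h)(0)=0$. Then $\Lambda h=S\circ h$ for a morphism $S$.*

*Proof.* By (2.1) and (2.2), evaluation at $0$ is a bounded map of $\mathcal P_1$ onto $X_1$. So $Sh(0)=(\Lambda h)(0)$ defines a bounded operator $S$. Translating gives $Sh(t)=(\Lambda h)(t)$ for all $t$. By (2.2), $S$ takes trajectories on unit intervals to trajectories. The general case follows by concatenation. ∎

In the next two proofs, Lemmas 2.1 and 2.2 allow us to replace the systems by their reachable parts. We may thus assume that both are exactly controllable in time $T$. The map
$$F:\mathcal P_1\to\mathcal P_2,\qquad F(x)=H\circ x,$$
is then a homeomorphism that fixes $0$ and commutes with translations.

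*Proof of Theorem 4.1.* We construct morphisms in both directions that are injective on the equilibria.

*Step 1. A nonsingular average on the equilibria.* The map $H$ restricts to a homeomorphism of $\mathcal E_1$ onto $\mathcal E_2$. These spaces are finite-dimensional by Lemma 2.3, so their dimensions agree. We give them the norms of $\mathcal P_1$ and $\mathcal P_2$. Choose $\delta>0$ such that $\|F(w)\|\le1$ for $\|w\|<2\delta$.

Let $H_\varepsilon=H*\rho_\varepsilon$ be a standard mollification of $H|_{\mathcal E_1}$, with $\varepsilon<\delta/2$. On the ball $\|e\|<\delta/2$ of $\mathcal E_1$, the degree of $H$ at $0$ is $\pm1$. Hence, for small $\varepsilon$, the image of this ball under $H_\varepsilon$ contains a neighborhood of $0$. By Sard's theorem, $Q=DH_\varepsilon(e_0)$ is invertible at some point $e_0$ of the ball.

Put $\rho(e')=\rho_\varepsilon(e_0-e')$ and define
$$f(w)=\int_{\mathcal E_1}F(w+e')\rho(e')\,de',\qquad w\in\mathcal P_1,\quad\|w\|<\delta.$$
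This map is continuous, is bounded by $1$, and commutes with translations. It is differentiable in each direction $e\in\mathcal E_1$, and
$$Q(w)e:=\frac{d}{dt}\Big|_{t=0}\mu f(w+te)=-\int_{\mathcal E_1}\mu F(w+e')\,\partial_e\rho(e')\,de'.$$
By dominated convergence, $Q(w)$ is continuous in $w$. Also $Q(0)=Q$. So there is $\delta'\in(0,\delta)$ such that
$$\|Q(w)e-Qe\|\le\tfrac12\|Qe\|\qquad(\|w\|<\delta',\ e\in\mathcal E_1).\tag{4.1}$$

*Step 2. A morphism.* Apply Proposition 4.1 to $f$ on the ball of radius $\delta'$. We obtain a bounded operator $\Lambda:\mathcal P_1\to\mathcal P_2$ that commutes with translations.

The value $f(w)(0)$ depends only on $w(0)$. Hence, if $h(0)=0$, every element of $\Gamma(h)$ vanishes at time $0$. By Lemma 4.1, $\Lambda$ is given by a morphism $S$.

Let $e\in\mathcal E_1$. The image under $\mu$ of a difference quotient in the direction $e$ is a mean of vectors $Q(w)e$ along a segment. Since $Se=\mu\Lambda e\in\mu\Gamma(e)$, inequality (4.1) gives $\|Se-Qe\|\le\frac12\|Qe\|$. Thus $S$ is injective on $\mathcal E_1$.

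*Step 3. Invertibility.* The same construction for $H^{-1}$ gives a morphism $S'$ from $\Sigma_2$ to $\Sigma_1$ that is injective on $\mathcal E_2$. Morphisms take equilibria to equilibria. So $S'S$ and $SS'$ are linear equivalences by Proposition 3.1, part 1). Hence $S$ has a left and a right inverse that are morphisms, and it is a linear equivalence. ∎

*Proof of Theorem 4.2.* Write $G(x,u)=\alpha(x)+\beta(x)u$. By hypothesis, $\alpha$ is uniformly continuous near $0$, and $\beta$ is continuous at $0$ in operator norm. Both properties survive the passage to reachable parts, since $R_1$ embeds continuously in $X_1$. The operator $\beta(0)$ has inverse $W(0,\cdot)$. Replacing $B_2$ by $B_2\beta(0)$, we may assume that $U_1=U_2=U$ and $\beta(0)=I$.

*Step 1. Splitting the feedback.* Let $C_0,C_1$ be the constants in (2.1) and (2.2) for $\Sigma_1$, and put $\varepsilon=1/(24\pi C_1)$. Choose $\delta>0$ so small that $\|F(w)\|\le1$ for $\|w\|<\delta$, and that on the ball $\|\xi\|\le C_0\delta$ the map $\alpha$ is uniformly continuous and $\|\beta(\xi)-I\|\le\varepsilon$.

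On this ball, $\alpha$ is a uniform limit of Lipschitz maps. We recall the argument (see [3]). Let $\omega$ be the modulus of continuity of $\alpha$. On a maximal $\eta$-separated subset of the ball, $\alpha$ has Lipschitz constant at most $2\omega(\eta)/\eta$. Kirszbraun's theorem extends it from this subset with the same constant, and the extension differs from $\alpha$ by at most $3\omega(\eta)$.

So choose $\alpha_0$, with some Lipschitz constant $K$, such that $\|\alpha-\alpha_0\|\le\varepsilon\delta/\sqrt\ell$ on the ball. For $w\in\mathcal P_1$ with $\|w\|<\delta$, put
$$q(w)=u_{F(w)}-u_w-\alpha_0\circ w=(\alpha-\alpha_0)\circ w+(\beta\circ w-I)u_w.$$
Then $q$ is continuous with values in $L^2(\mathbb R/\ell\mathbb Z;U)$, and $\|q(w)\|\le2\varepsilon\delta$.

*Step 2. A morphism that almost preserves the control.* Apply Proposition 4.1 to $f=(\varepsilon\delta F,q)$, with $M=3\varepsilon\delta$. Write the resulting operator as $(\varepsilon\delta\Lambda',\Lambda'')$, so that $\|\Lambda''\|\le3\pi\varepsilon$. As before, Lemma 4.1 shows that $\Lambda'$ is given by a morphism $S$.

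Every difference quotient $(y,z)$ of $(F,q)$ in a direction $h$ satisfies
$$\|u_y(t)-u_h(t)-z(t)\|\le K\|h(t)\|\quad\text{for almost every }t.$$
This condition is closed and convex, so it holds for $(y,z)=(Sh,\Lambda''h)$.

Let $u\in L^2(0,\tau;U)$ with $\tau\le1$, extended by zero to $[0,1]$. Let $h\in\mathcal P_1$ extend its trajectory from $0$, as in (2.2). Then
$$\|L_Su-u\|_{L^2(0,\tau)}\le\big(3\pi\varepsilon+KC_0\sqrt\tau\big)C_1\|u\|.$$
For all small $\tau$, the right side is at most $\frac14\|u\|$.

*Step 3. Invertibility.* The inverse transformation gives a morphism $S'$ with the same estimate. On $L^2(0,\tau;U)$ with $\tau$ small, both $L_{S'S}-I$ and $L_{SS'}-I$ have norm at most $9/16$. By Proposition 3.1, part 2), $S'S$ and $SS'$ are linear equivalences. Hence so is $S$. ∎

*Proof of Theorem 4.3.* Let $T$ be a common reachability time, and denote a quotient group by $M_t$. The class of a trajectory modulo $R$ evolves by $M_t$.

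*Necessity.* The reachable parts are linearly equivalent by Theorem 4.1. The states reachable from $\xi$ in time $T$ form the coset $e^{TA}\xi+R$. Every coset is of this form, because $M_T$ is onto. Therefore $H$ and $H^{-1}$ take cosets to cosets. The induced homeomorphism of the quotients conjugates the groups.

*Sufficiency.* For each system we construct a bounded linear section $\Pi:X/R\to X$ such that $t\mapsto\Pi M_t\eta$ is always a trajectory.

Start with any bounded linear section $\Pi_0$. Since $\Pi_0M_T\eta-e^{TA}\Pi_0\eta\in R$, there is a trajectory on $[0,T]$ from $\Pi_0\eta$ to $\Pi_0M_T\eta$ that depends linearly and boundedly on $\eta$. Concatenate the trajectories belonging to $M_{kT}\eta$, $k\in\mathbb Z$. We obtain a trajectory $x_\eta$ on $\mathbb R$ with $x_{M_T\eta}=x_\eta(\cdot+T)$. Then
$$y_\eta(t)=\frac1T\int_0^Tx_{M_{-\theta}\eta}(t+\theta)\,d\theta$$
is a trajectory whose class is $M_t\eta$. The integrand is $T$-periodic in $\theta$, so $y_\eta(t)=y_{M_t\eta}(0)$. We take $\Pi\eta=y_\eta(0)$.

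Every trajectory now splits uniquely and continuously as $z(t)+\Pi M_t\eta$, where $z$ is a trajectory in $R$. Let $S$ be a linear equivalence of the reachable parts, and let $\bar H$ conjugate the groups. Then $H(z+\Pi_1\eta)=Sz+\Pi_2\bar H(\eta)$ is a topological equivalence. ∎

Combining Theorems 3.2 and 4.1, we can read topological invariants from the spectrum.

**Example 4.1.** Consider in $L^2(0,a)$ the heat equation
$$z_t=z_{rr},\qquad z(t,0)=0,\qquad z_r(t,a)=u(t).$$
It is null controllable in every positive time [7], and $\Delta(s)=\cosh(a\sqrt s)$. Hence rods of different lengths are not topologically equivalent. With the condition $z_r(t,0)=0$ at the free end, $\Delta(s)=a^{-1}\sqrt s\sinh(a\sqrt s)$. None of these systems is topologically equivalent to any of the former ones.

**Example 4.2.** For $\sigma\ge0$, consider the oscillators
$$\dot z_k=i(k+\sigma)z_k+u,\qquad k\ge1,$$
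in complex $\ell^2$, regarded as a real space, with one real input. By Ingham's inequalities [22], the control operator is admissible and the system is exactly controllable in every time $T>2\pi$. As $s\to+\infty$,
$$\Delta(s)=\frac{\Gamma(1+\sigma)^2}{\Gamma(1+\sigma+is)\Gamma(1+\sigma-is)}\sim c_\sigma s^{-1-2\sigma}e^{\pi s}.$$
So these systems are pairwise topologically inequivalent. Comparing $\sigma=0$ with $\sigma=1$, we see that deleting one mode out of infinitely many changes the topological type.

The last example shows that Theorem 4.1 is sharp in the following sense: linear equivalence may fail on the whole state space even when the reachable space is dense. The use of tail norms in it is suggested by the conjugacies of weighted shifts in [11].

**Example 4.3.** Regard complex $\ell^2$ as a real space, and put
$$D=\operatorname{diag}(-1+2\pi ij)_{j\ge1},\qquad a=(2^{-j})_{j\geq1},\qquad b=(1/j)_{j\geq1}.$$
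For $\kappa=0,1$, let $\Sigma^{(\kappa)}$ be the system in $L^2(0,1)\times\ell^2\times\ell^2$ given by
$$p_t=p_r,\quad p(t,1)=u_1(t),\qquad \dot x=Dx+a\,p(t,0),\qquad \dot z=Dz+\kappa x+bu_2.$$
*Both systems have finite reachability time and dense reachable space. They are topologically equivalent, but not linearly equivalent.*

*Proof. Step 1.* Put $w(t)=p(t,0)$, so that $p(t,r)=w(t+r)$. By Fourier series, the reachable space of $\Sigma^{(0)}$ at every time $\tau\ge2$ is
$$L^2(0,1)\times\{x:(2^jx_j)\in\ell^2\}\times\{z:(jz_j)\in\ell^2\},$$
which is dense. The corresponding assertions for $\Sigma^{(1)}$ will follow from the topological equivalence.

*Step 2.* Define
$$t_j=\sum_{k\ge j}|x_k|^2,\qquad\rho_j=(4^{-j}+t_j)^{1/2},\qquad\Omega(x)=(x_j\log\rho_j)_{j\ge1}.$$
If $\rho_n\le1$, then
$$\sum_{j\ge n}|\Omega_j(x)|^2\le\frac14\int_0^{t_n}\log^2t\,dt.$$
These tails tend to zero uniformly on compact sets, so $\Omega:\ell^2\to\ell^2$ is continuous. Along a trajectory, differentiating each coordinate gives $\dot\Omega=D\Omega-x+f$, where
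$$f_j=\frac{4^{-j}x_j}{\rho_j^2}+w\Big(2^{-j}\log\rho_j+\frac{x_j}{\rho_j^2}\operatorname{Re}\sum_{k\ge j}2^{-k}x_k\Big).$$
Since $|x_j|\le\rho_j$ and $2^{-j}\le\rho_j$, we have
$$|f_j|\le2^{-j}(j+2+\|x\|)(1+|w|).\tag{4.2}$$

*Step 3.* We cancel $f$ by using the second input. If $\sum j|\phi_j|<\infty$, the control
$$c_\phi(t)=2e^{1-t}\operatorname{Re}\sum_jj\phi_je^{2\pi ijt}$$
steers $\dot z=Dz+bu_2$ from $0$ to $\phi$ in time $1$. Let $z_\phi$ be its trajectory, and put
$$\zeta(t)=\int_t^{t+1}z_{f(\theta)}(1+t-\theta)\,d\theta,\qquad\nu(t)=\int_t^{t+1}c_{f(\theta)}(1+t-\theta)\,d\theta.$$
Then $\dot\zeta=D\zeta+b\nu-f$.

On $[t,t+1]$, the functions $w$ and $x$ are determined by the present state $(p(t,\cdot),x(t))$. By (4.2) and dominated convergence, $\zeta$ and $\nu$ are continuous functions of that state. Consequently,
$$H(p,x,z)=\big(p,\ x,\ z+\Omega(x)+\zeta(p,x)\big),\qquad G=\big(u_1,\ u_2+\nu(p,x)\big)$$
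is an affine feedback transformation from $\Sigma^{(1)}$ to $\Sigma^{(0)}$ that fixes the origin. Its inverse is obtained by changing the signs of $\Omega$, $\zeta$ and $\nu$. Proposition 1.1 gives the topological equivalence.

*Step 4.* Let $V_\kappa$ be the semigroup of $\Sigma^{(\kappa)}$ at time $1$, and write $\equiv$ for equality modulo compact operators. With $N(x,z)=(0,x)$, we have
$$V_\kappa\equiv0\oplus e^{-1}(I+\kappa N).$$
Suppose that $S$ is a linear equivalence from $\Sigma^{(0)}$ to $\Sigma^{(1)}$. Applying it to uncontrolled trajectories gives $SV_0=V_1S+\Phi\Psi$. Here $\Psi$ is bounded, and $\Phi$ is the input map of $\Sigma^{(1)}$ at time $1$.

The operator $V_1\Phi$ is compact. Indeed, its $p$-component is zero, and its other components are Hilbert–Schmidt integral operators. Thus $V_1SV_0\equiv V_1^2S$. Since $V_0^2\equiv e^{-1}V_0$, we obtain
$$V_1^3S\equiv V_1^2SV_0\equiv V_1SV_0^2\equiv e^{-1}V_1^2S.$$
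But $V_1^3-e^{-1}V_1^2\equiv0\oplus e^{-3}N$ is not compact. This is a contradiction. ∎

**Remark 4.1.** Under the hypotheses of the last sentence of Theorem 4.1, every notion between linear and topological equivalence, such as $C^1$ equivalence, gives the same classes. We leave two questions open. We do not know whether Theorem 4.1 holds for infinitely many inputs without the additional hypotheses of Theorem 4.2. We also do not know whether topologically equivalent null controllable systems with dense reachable spaces must be linearly equivalent on the whole state space.

## 5 Proof of Proposition 4.1

Put $c=\pi M/\delta$. The density in Step 2 is the one customarily used with the van Trees inequality [9]. Its widths will be chosen by duality.

*Step 1.* Fix a finite-dimensional subspace $V\subset P$. Let $\mathcal K$ be the set of linear maps $\Lambda:V\to Y$ such that $\Lambda h\in\Gamma(h)$ for all $h\in V$. It is closed and convex.

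Let $\rho$ be a $C^1$ probability density on $V$ with compact support in $O$. Then
$$\Lambda_\rho h:=-\int_Vf\,\partial_h\rho=\lim_{t\downarrow0}\int_V\frac{f(w+th)-f(w)}{t}\,\rho(w)\,dw\in\Gamma(h).$$
Thus $\Lambda_\rho\in\mathcal K$.

*Step 2.* We claim that $\mathcal K$ meets the operator norm ball of radius $c$. Suppose that it does not. This ball is convex and weakly compact in the Hilbert–Schmidt space of maps $V\to Y$. So it is strictly separated from $\mathcal K$ by the inner product with an operator $N$, which we normalize to have trace norm $1$. The supremum of this inner product over the ball is $c$.

Take the singular value decomposition of $N$. It gives an orthonormal basis $e_1,\dots,e_n$ of $V$, orthonormal vectors $y_1,\dots,y_k$ in $Y$, and numbers $\nu_1,\dots,\nu_k>0$ with sum $1$, such that for some $c'>c$,
$$\sum_{i\le k}\nu_i\langle\Lambda e_i,y_i\rangle\ge c'\qquad\text{for all }\Lambda\in\mathcal K.\tag{5.1}$$

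Choose $\delta'\in(0,\delta)$ with $\pi M/\delta'<c'$. Put $a_i=\delta'\sqrt{\nu_i}$ for $i\le k$. For $i>k$, choose $a_i>0$ so small that $\sum_{i\le n}a_i^2<\delta^2$. The box $\{|w_i|\le a_i,\ i\le n\}$ then lies in $O$. Define
$$\rho(w)=\prod_{i\le n}\frac1{a_i}\cos^2\frac{\pi w_i}{2a_i}$$
on the box, and $\rho=0$ elsewhere. This is a $C^1$ probability density, and
$$\int_{\{\rho>0\}}\frac{(\partial_i\rho)^2}{\rho}=\frac{\pi^2}{a_i^2}.$$
Using the Cauchy–Schwarz inequality twice and then Bessel's inequality, we find
$$\sum_{i\le k}\nu_i\langle\Lambda_\rho e_i,y_i\rangle\le\frac{\pi}{\delta'}\sum_{i\le k}\sqrt{\nu_i}\Big(\int\langle f,y_i\rangle^2\rho\Big)^{1/2}\le\frac\pi{\delta'}\Big(\int\|f\|^2\rho\Big)^{1/2}<c'.$$
This contradicts (5.1) and proves the claim.

*Step 3.* The ball of radius $c$ in $\mathcal L(P,Y)$ is compact in the weak operator topology. Its subsets $\{\Lambda:\Lambda h\in\Gamma(h)\}$, $h\in P$, are closed, because $\Gamma(h)$ is weakly closed. Finitely many of them always have a common element: apply Step 2 to the span $V$ of the vectors involved, and compose with the orthogonal projection onto $V$. Hence all of them have a common element $\Lambda$.

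Finally, suppose that $f$ commutes with circle actions $\sigma_\theta$. Then $\Gamma(\sigma_\theta h)=\sigma_\theta\Gamma(h)$. So the mean of $\sigma_{-\theta}\Lambda\sigma_\theta$ over the circle has both required properties and commutes with the actions. ∎

## Appendix A: Proof of Proposition 1.1

*Step 1.* Suppose that $G(x,u)=\alpha(x)+\beta(x)u$. The map $\alpha$ is continuous, and $\beta$ is strongly continuous. By the uniform boundedness principle, $\beta$ is bounded on compact sets.

Let $x_n\to x$ in $\mathcal T_1(\tau)$, with controls $u_n$ and $u$. Then $x_n\to x$ uniformly, so all these trajectories lie in one compact set. By dominated convergence,
$$G(x_n,u_n)-G(x,u)=\alpha(x_n)-\alpha(x)+\beta(x_n)(u_n-u)+(\beta(x_n)-\beta(x))u\longrightarrow0$$
in $L^2$. Trajectories with continuous controls are dense. It follows that, for every trajectory $x$, the curve $H\circ x$ is a trajectory with control $G(x,u_x)$, and that it depends continuously on $x$. The same holds for the inverse transformation. This proves the first assertion.

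*Step 2.* Suppose that $B_1$ is bounded. Fix $\xi\in X_1$ and $u',u''\in U_1$, and put $\bar u=(u'+u'')/2$. Let $u_n$ take the values $u'$ and $u''$ alternately on intervals of length $1/n$. Let $x_n$ and $x$ be the trajectories from $\xi$ with controls $u_n$ and $\bar u$. Since $t\mapsto e^{tA_1}B_1(u'-u'')$ is continuous, $x_n\to x$ uniformly on $[0,1]$.

By concatenation, $H\circ x_n$ is a trajectory with control $G(x_n,u_n)$. These controls converge weakly in $L^2$ to $\frac12(G(x,u')+G(x,u''))$. The input maps are weakly continuous, so this limit is a control for $H\circ x$. But the control of $H\circ x$ is unique and equals $G(x,\bar u)$. Both expressions are continuous in time, and at $t=0$ we obtain
$$G\Big(\xi,\frac{u'+u''}2\Big)=\frac{G(\xi,u')+G(\xi,u'')}2.$$
Since $G$ is continuous, $G(\xi,\cdot)$ is affine. The same argument applies to $W$ when $B_2$ is bounded. ∎
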